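# Near-Minimax Treatment Assignment and Estimation of a Common Effect in Polynomial Time for Convex Baseline Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator sends a demand response signal to $k$ of $n$ users and estimates their common response. We suppose that the vector of consumptions without the signal, errors included, lies in a known convex set. The set is bounded apart from an unrestricted linear part and is given by a membership oracle. We give a polynomial-time algorithm that chooses the assignment and returns a confidence interval of level $1-\delta$. Its length is within a factor $C/(\rho\delta)$ of the shortest fixed length attainable by any randomized design and any estimator, where $\rho=\min(k,n-k)/n$ and $C$ is a large absolute constant. For a prescribed design that can be sampled, we come within $C/\delta$ of the best interval of level $1-\delta/64$. Under independent random assignment, a similar guarantee holds with Gaussian noise of known variance, provided the effect can be estimated to a small fraction of the noise level. In the same oracle model, estimating the baseline itself at the minimax rate from Gaussian observations takes superpolynomially many queries.

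## I. INTRODUCTION

A demand response (DR) program is judged by how much its signals change consumption. Signals are scarce, and the change is hidden in a baseline that depends on many covariates. The operator must therefore decide both whom to treat and how to analyze the resulting data.

Li and Zhang [1], following Bhat, Farias, Moallemi and Sinha [2], study these decisions when the baseline is an unrestricted linear function of $p<n$ covariates. For Gaussian covariates, they show that a chosen assignment can be far more precise than a random one when $p$ is close to $n$. They also give a semidefinite relaxation for choosing it. Their method relies on the fact that least squares is the right estimator, with a precision that is a quadratic form in the assignment.

An operator usually has knowledge of a different kind. Coefficients may have known signs or a bounded $\ell_1$ norm. Load may be monotone in temperature, or a panel of loads may have small nuclear norm. These are convex constraints, and they remain informative when $p\ge n$. Under such constraints the best design may have to be random and the best estimator nonlinear. Section VI gives a model in which error $n^{-1/2}$ is attainable, while every deterministic design and every affine estimator has error at least of order $1/\log n$.

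The general problem is thus to optimize over all distributions on assignments and all functions of the data. We show that, for a common effect and a convex set containing the untreated consumptions, it can be solved in polynomial time up to a factor that depends on neither the dimension nor the set. The main contributions are:

1. For a budget of $k$ signals and a model with an intercept, we compute a design and an estimator within a factor $C/(\rho\delta)$ of the minimax error (Theorem 3).
2. For any prescribed design that can be sampled, we compute an estimator within $C/\delta$ of the best one at confidence level $1-\delta/64$ (Theorem 1).
3. We extend the second result to Gaussian noise under independent assignment, when the model has an intercept and the minimax error is small compared with the known noise level (Theorem 2).

Earlier general results restrict either the design or the estimator. For a fixed assignment and Gaussian noise, Donoho [3] shows that affine estimators are nearly minimax over convex sets. Armstrong, Kolesár and Kwon [4] compute them for a regression coefficient. These guarantees condition on the assignment, so they do not use the protection that randomization provides. Kallus [5], Harshaw et al. [6] and Cytrynbaum [7] construct designs for a fixed linear estimator. Chen, Valiant and Valiant [8] approximate the best estimator that is linear in bounded data, for a given sampling distribution. Recent minimax results over both designs and estimators [9], [10] allow unequal effects, which we do not, but concern particular outcome classes. To our knowledge, no earlier polynomial-time method competes with all randomized designs and all estimators over a general convex body.

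Our estimator simulates a random walk inside the convex set, with steps along candidate assignments. Shrinking the walk toward any point of the set barely changes the law of a typical step. An estimator that works on simulated data therefore works for every baseline. The shrinking device comes from Blum and Kalai's analysis of universal portfolios [11]. Spreading a relative entropy bound over the steps of a sequence is also standard [12].

Section II formulates the problem and Section III constructs the estimator. Sections IV and V treat random and optimal assignment. Section VI gives examples and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Let $x\in\{0,1\}^n$ record who receives the signal. The operator observes
$$
y=\beta x+f,\qquad Af\in K. \tag{1}
$$
The effect $\beta\in\mathbb R$ and the baseline $f\in\mathbb R^n$ are fixed and unknown. The known matrix $A$ is $d\times n$ of rank $d$. The set $K\subset\mathbb R^d$ is compact and convex, and is given by a membership oracle. We assume $B\subset K\subset RB$, where $B$ is the Euclidean unit ball.

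The kernel of $A$ is the unrestricted part of the baseline. Suppose $f=Z\gamma+h$, where $Z$ has rank $p$, $\gamma$ is free, and $h$ lies in a convex body. We then take $\ker A$ to be the column space of $Z$, so $d=n-p$, and let $K$ be the image of that body. The model *has an intercept* if $A\mathbf 1=0$. Bounded errors are part of $f$. Gaussian errors are treated in Section IV-B.

A *design* is a distribution $\nu$ for $x$. Let $r_\delta(\nu)$ be the infimum of the $r$ for which some estimator, possibly randomized, satisfies
$$
\Pr\{|\hat\beta(x,y)-\beta|>r\}\le\delta\quad\text{for all }\beta\text{ and all } f\text{ with }Af\in K .
$$
Let $\mathcal X_k$ be the set of assignments with exactly $k$ ones. Put $r_k^*=\inf_\nu r_{1/4}(\nu)$, where $\nu$ ranges over all designs on $\mathcal X_k$. These benchmarks place no limit on computation.

Throughout, $0<\delta\le1/4$, and $C,c$ denote positive absolute constants. *Polynomial time* means a number of arithmetic operations and oracle calls polynomial in $n$, $1/\delta$, $\log R$ and the bit length of $A$. After an affine change of coordinates found by the ellipsoid method [13], we may assume that $R$ is polynomial in $d$. We use freely that products, marginals and convolutions of log-concave functions are log-concave [14].

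For a density $\mu$ on $\mathbb R^d$, define its *sharpness* in direction $v$ by
$$
m_\mu(v)=\sup_{b>0}\ b^{-1}\,\mathrm{TV}\big(\mu,\mu(\cdot-bv)\big).
$$
Convolution cannot increase sharpness. For continuously differentiable $\mu$ it equals $\frac12\mathbb E_\mu|v^T\nabla\log\mu|$. Sharpness limits the accuracy of every procedure.

**Proposition 1.** *Let $\mu$ be a density on $K$ with finite sharpness, and let $r=r_\eta(\nu)<\infty$. Then*
$$
\mathbb E_{x\sim\nu}\min\{1,\,2r\,m_\mu(Ax)\}\ge1-2\eta .
$$
*In particular,*
$$
\nu\Big\{m_\mu(Ax)<\frac1{4r}\Big\}\le4\eta,\qquad \max_{x\in\mathcal X_k}m_\mu(Ax)\ge\frac1{4r_k^*}. \tag{2}
$$

*Proof.* Draw $Af$ from $\mu$. Independently, draw the component of $f$ in $\ker A$ from an isotropic Gaussian whose variance tends to infinity. For $r'>r$, some estimator distinguishes $\beta=0$ from $\beta=2r'$ with each error probability at most $\eta$. The two laws of $(x,y)$ are therefore at total variation distance at least $1-2\eta$. In the limit this distance is at most $\mathbb E\min\{1,2r'm_\mu(Ax)\}$. Let $r'$ decrease to $r$. Markov's inequality gives the first part of (2), and $\eta=1/4$ gives the second. ∎

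For log-concave densities there is a converse: large sharpness forces concentration along a typical line. The following inequality of Berwald type is proved in the appendix. Here $h$ denotes differential entropy.

**Lemma 1.** *Let $(z,s)$ have a log-concave density, with $s$ real. Let $M(z)$ be the maximum of the conditional density of $s$ given $z$, and put $m=\mathbb EM(z)$. Let $s'$ be a conditionally independent copy of $s$. Then*
$$
\mathbb E\frac1{M(z)}\le\frac2m,\qquad \mathbb E|s-s'|\le\frac2m\le2e^{h(s\mid z)} .
$$
*If $z+sv$ has log-concave density $\mu$, where $z\perp v$ and $v\neq0$, then $m=m_\mu(v)$.*

## III. A TRACTABLE ESTIMATOR

Fix $r>0$. Put $a=10^{12}r$ and $\kappa(s)=e^{-|s|/a}/(2a)$. Given nonzero directions $v_1,\dots,v_d\in\mathbb R^d$, define
$$
u_d=1_K,\qquad u_{t-1}(\omega)=1_K(\omega)\int u_t(\omega+sv_t)\,\kappa(s)\,ds. \tag{3}
$$
Each $u_t$ is log-concave and depends only on $v_{t+1},\dots,v_d$. Let $\mu_t$ be the density proportional to $u_t^2$. We call the sequence **$r$-sharp** if
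$$
m_{\mu_t}(v_t)\ge1/r\qquad(t=1,\dots,d).
$$
Such a sequence can be built one direction at a time, starting from $v_d$.

Our algorithms draw samples from log-concave densities and estimate expectations. Appendix B shows that polynomial time suffices to make the total probability of any sampling or estimation failure at most $\delta/4$. We call these *numerical failures* and count them separately.

**Proposition 2.** *Given an $r$-sharp sequence, Algorithm 1 finds in polynomial time a nonempty set $G\subset\{1,\dots,d\}$ with the following property. Let $\beta\in\mathbb R$ and $g\in K$ be arbitrary. If $t$ is uniform on $G$ and $Ay=\beta v_t+g$, then, apart from numerical failures,*
$$
\Pr\{|\hat\beta-\beta|>640a/\delta\}\le\delta/4 .
$$

The algorithm uses a walk $\omega_t=\omega_0+s_1v_1+\dots+s_tv_t$ confined to $K$. Let $Q$ be the law of $(\omega_0,s_1,\dots,s_d)\in\mathbb R^{2d}$ with the log-concave density
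$$
\frac1V\prod_{t=1}^d\kappa(s_t)\prod_{t=0}^d1_K(\omega_t),\qquad V=\int u_0 .
$$
Under $Q$ the walk is Markov. Given the past and $\omega_{t-1}=\omega$, the step $s_t$ has density
$$
q_t(s\mid\omega)=\frac{\kappa(s)\,u_t(\omega+sv_t)}{u_{t-1}(\omega)}. \tag{4}
$$
Let $D_t(\omega)=\mathbb E|s-s'|$ for two independent draws from (4), and put $w_t=\mathbb E_QD_t(\omega_{t-1})$.

> **Algorithm 1: Estimation from a sharp sequence.**
>
> *Before the experiment:*
>
> 1. Estimate each $w_t$ to within $10^{-3}a/(4d)$. Find $j\ge1$ such that the $j$ smallest estimates are at most $3w/4$, where $w=10^{-3}aj/d$. Let $G$ be their indices, and put $\varepsilon=\delta j/(6400d)$.
>
> *Given $t\in G$ and $y$:*
>
> 2. Draw $\omega$ from the law of $\omega_{t-1}$. Estimate $D_t(\omega)$ and the mean of $q_t(\cdot\mid\omega)$, each to within $w$. Repeat until the first estimate is at most $3w$. Let $\bar s$ be the second estimate.
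> 3. Put $z=(1-\varepsilon)\omega+\varepsilon Ay$. Let $\hat s$ be the median of independent draws from the density proportional to $s\mapsto u_t(z+sv_t)$.
> 4. Output $\hat\beta=\big((1-\varepsilon)\bar s-\hat s\big)/\varepsilon$.

Before proving Proposition 2, we show that the walk is stable under shrinking and that step 1 succeeds. We write $|K|$ for the volume of $K$.

**Lemma 2.** *Let $g\in K$ and $0<\varepsilon\le1/2$, and write $\omega'=(1-\varepsilon)\omega+\varepsilon g$. Let $\Delta_t(\omega)$ be the relative entropy of the law of $(1-\varepsilon)s$, for $s\sim q_t(\cdot\mid\omega)$, with respect to $q_t(\cdot\mid\omega')$. Then*
$$
\sum_{t=1}^d\mathbb E_Q\Delta_t(\omega_{t-1})\le4d\varepsilon .
$$
*Moreover, $\mathbb E_Q\|s\|_1\le2da$, and each $\omega_t$ has density at most $4^d/|K|$.*

*Proof.* Let $Q'$ be the law of the shrunken path $(\omega_0',(1-\varepsilon)s)$. Its positions are the points $\omega_t'$, which lie in $K$ by convexity. At the image of $(\omega_0,s)$ we therefore have
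$$
\frac{dQ'}{dQ}=(1-\varepsilon)^{-2d}e^{-\varepsilon\|s\|_1/a}. \tag{5}
$$
Hence
$$
0\le\mathrm{KL}(Q'\|Q)=-2d\log(1-\varepsilon)-\frac\varepsilon a\,\mathbb E_Q\|s\|_1\le4d\varepsilon .
$$
The chain rule for relative entropy gives the first claim. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the second.

For $\varepsilon=1/2$, (5) gives $Q'\le4^dQ$. The density $\pi_t$ of $\omega_t$ thus satisfies $2^d\pi_t(\omega)\le4^d\pi_t((\omega+g)/2)$. Integrating over $g\in K$ gives $|K|\pi_t(\omega)\le4^d$. ∎

**Lemma 3.** *If the sequence is $r$-sharp, then for some $j\in\{1,\dots,d\}$ at least $j$ indices satisfy $w_t\le\frac12\cdot10^{-3}aj/d$.*

*Proof.* Restrict $u_t$ to a line in direction $v_t$. Call the restriction $u$, and place its mode at $0$. Log-concavity gives $u(0)u(2s)\le u(s)^2$, so $\int u\le2\int u^2/u(0)$. By Young's inequality,
$$
\int(\kappa*u)^2\le\frac1{4a}\Big(\int u\Big)^2\le\frac1{aM}\int u^2,\qquad M=\frac{u(0)^2}{\int u^2}.
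$$
Here $M$ is the maximum of the conditional density of $\mu_t$ on the line. Integrating over lines and using Lemma 1 gives
$$
\|u_{t-1}\|_2^2\le\frac{2}{a\,m_{\mu_t}(v_t)}\|u_t\|_2^2\le2\cdot10^{-12}\|u_t\|_2^2 .
$$
Consequently $V\le|K|^{1/2}\|u_0\|_2\le|K|(\sqrt2\cdot10^{-6})^d$.

By Lemma 2, $h(Q)\le\log V+d\log(2a)+2d$ and $h(\omega_0)\ge\log|K|-d\log4$. The Markov property then gives
$$
\sum_th(s_t\mid\omega_{t-1})=h(Q)-h(\omega_0)\le d\log\big(8\sqrt2\,e^2\,10^{-6}a\big).
$$
Each pair $(\omega_{t-1},s_t)$ is log-concave. By Lemma 1, the geometric mean of the $w_t$ is at most $\bar w=16\sqrt2\,e^2\,10^{-6}a$.

For some $j$, the $j$th smallest $w_t$ is at most $e\bar wj/d$. Otherwise their product would exceed $(e\bar w)^dd!/d^d\ge\bar w^d$. Finally, $16\sqrt2\,e^3<500$. ∎

*Proof of Proposition 2.* By Lemma 3, step 1 succeeds, and $w_t\le w$ for every $t\in G$. By Markov's inequality, each draw in step 2 has $D_t(\omega)\le2w$ with probability at least $1/2$, and such a draw is accepted. Summing over the successive draws, the accepted point has $\Delta_t(\omega)>1/200$ with probability at most $2\cdot200\,\mathbb E_Q\Delta_t(\omega_{t-1})$. By Lemma 2, the average of this bound over $t\in G$ is at most $1600d\varepsilon/j=\delta/4$.

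Suppose now that $\Delta_t(\omega)\le1/200$. The accepted point has $D_t(\omega)\le4w$, so $\mathbb E|s-\bar s|\le5w$ under $q_t(\cdot\mid\omega)$. Put $\ell=100w\le a/10$, and let $I$ be the interval of half-length $\ell$ centered at $(1-\varepsilon)\bar s$. Then $(1-\varepsilon)s\in I$ with probability at least $0.95$. Pinsker's inequality gives
$$
q_t(I\mid\omega')\ge0.9 .
$$

Next we remove the factor $\kappa$ from (4). For integers $i$, put
$$
b_i=\int_{I+2i\ell}u_t(\omega'+sv_t)\,ds .
$$
Over two adjacent intervals, $\kappa$ varies by a factor of at most $e^{4\ell/a}<2$. Hence $b_{\pm1}\le\frac29b_0$. The sequence $(b_i)$ is log-concave, so $b_i\le(2/9)^{|i|}b_0$. The density proportional to $u_t(\omega'+sv_t)$ therefore has mass less than $1/4$ on each side of $I$. Its sample median lies in $I$, apart from a numerical failure.

Since $z=\omega'+\varepsilon\beta v_t$, this says that $\hat s+\varepsilon\beta\in I$. Thus $|\hat\beta-\beta|\le\ell/\varepsilon=640a/\delta$. ∎

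To build sharp sequences, we need to evaluate sharpness. Let $\varphi$ be the density proportional to $\prod_i\cos^2(\pi\sqrt d\,\zeta_i/2)$ on the cube $|\zeta_i|\le d^{-1/2}$. It is log-concave and supported in $B$, and its Fisher information matrix is $\pi^2d$ times the identity. Let $\mu_t'$ be the law of $(\omega+\zeta)/2$, for independent $\omega\sim\mu_t$ and $\zeta\sim\varphi$. This is a log-concave density on $K$. The next lemma is proved in the appendix.

**Lemma 4.** *Given $v_{t+1},\dots,v_d$, one can compute in polynomial time vectors $\xi_i$ such that, apart from numerical failures, $\hat m_t(v)=\sum_i|\xi_i^Tv|$ satisfies*
$$
\frac{\|v\|}{8R}\le\frac14m_{\mu_t'}(v)\le\hat m_t(v)\le m_{\mu_t}(v)\qquad\text{for all }v .
$$

We will search for $r$ by doubling, starting from $r_0=\big(8\sqrt d\sum_{i,j}|A_{ij}|\big)^{-1}$. Since $m_\varphi(v)\le2\sqrt d\|v\|$, every assignment satisfies
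$$
m_\varphi(Ax)\le1/(4r_0). \tag{6}
$$

## IV. RANDOM ASSIGNMENT

### A. A Prescribed Design

Here the design is given, and we only need to be able to sample from it. Complete randomization, stratification and cluster randomization are examples.

**Theorem 1.** *In model (1), let $x\sim\nu$, where $\nu$ is given by a sampling oracle and $r_{\delta/64}(\nu)<\infty$. A polynomial-time algorithm returns $\hat\beta$ and $\hat r$ such that, for all $\beta$ and all $f$ with $Af\in K$,*
$$
\Pr\Big\{|\hat\beta-\beta|\le\hat r\le\frac C\delta\,r_{\delta/64}(\nu)\Big\}\ge1-\delta .
$$
*The half-length $\hat r$ is computed without using $y$.*

Proposition 2 covers only the assignments that Algorithm 1 selects. We therefore hide the actual assignment among simulated ones, and apply the proposition repeatedly until most of them are covered.

*Proof.* We prove the bound $\hat r\le C\bar r/\delta$ for any $\bar r$ such that
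$$
\nu\{m_\mu(Ax)<1/\bar r\}\le\delta/16\quad\text{for every log-concave density $\mu$ on }K. \tag{7}
$$
By (2), we may take $\bar r=4r_{\delta/64}(\nu)$. By (6), $\bar r\ge r_0$. The algorithm does not need to know $\bar r$.

Form a list of $N=\lceil Cd^2/\delta^2\rceil$ assignments. Put the actual one at a uniformly random position, and fill the other positions with independent draws from $\nu$. The list is then independent of that position. Process the list as follows, starting with $r=r_0$ and all positions unserved.

While more than $\delta N/4$ positions are unserved, build a sequence from distinct unserved positions. For $t=d,\dots,1$, choose an entry $x_t$ with $\hat m_t(Ax_t)\ge1/r$, and set $v_t=Ax_t$. The sequence is $r$-sharp by Lemma 4. Run step 1 of Algorithm 1, and mark the positions indexed by $G$ as served by this sequence. If at any point no suitable entry exists, double $r$ and start again with the same list.

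On completion, put $\hat r=640a/\delta$. If the actual position is served, run steps 2–4 with its sequence and index.

Let $r_1\in[4\bar r,8\bar r)$ be a value on the doubling grid, and consider that value of $r$. There are at most $N^d$ ordered choices of fewer than $d$ positions. Each choice determines a density $\mu_t'$ that is independent of the remaining entries. By (7) and Chernoff's bound, more than $\delta N/8$ of those entries have $m_{\mu_t'}(Ax)<1/\bar r$ with probability at most $e^{-\delta N/48}$. By a union bound, with probability at least $1-\delta/4$ this happens for no choice.

On that event a suitable entry always exists at $r=r_1$, by Lemma 4 and because $\delta N/8\ge d$. The search thus ends with $r\le8\bar r$. It also ends once $r\ge8R/\|Ax\|$ for all nonzero $Ax$ in the list, since then every such entry is suitable. We may therefore stop after polynomially many doublings. Each sequence serves at least one position, so the total time is polynomial.

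The actual position is unserved with probability at most $\delta/4$. Conditionally on lying in one of the sets $G$, it is uniform there, so Proposition 2 contributes at most $\delta/4$. The event above and numerical failures contribute $\delta/4$ each. ∎

### B. Gaussian Noise

Now consider
$$
y=\beta x+f+\sigma\epsilon,\qquad Af\in K,\qquad\epsilon\sim N(0,I_n), \tag{8}
$$
where $\sigma>0$ is known and $\epsilon$ is independent of $x$.

**Theorem 2.** *Suppose that (8) has an intercept, and that users are treated independently with a common known probability. Let $r^\sigma$ be the minimax half-length at confidence level $3/4$ for this model and design. If $r^\sigma\le c\sigma\sqrt\delta$, then a polynomial-time algorithm achieves*
$$
\Pr\{|\hat\beta-\beta|\le\hat r\le Cr^\sigma/\delta\}\ge1-\delta
$$
*for all $\beta$ and all $f$ with $Af\in K$. The running time also depends polynomially on $|\log\sigma|$.*

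The algorithm applies Theorem 1 to a translate of $2K$ enlarged by a ball. The radius of the ball is about the distance from the noise to a best translate of $K$, which may be far smaller than the norm of the noise. Appendix D shows that this enlargement costs only a constant factor.

## V. OPTIMAL ASSIGNMENT

We now let the operator choose the design. Proposition 1 limits what any choice can achieve, and our main result attains that limit up to a factor independent of the model.

**Theorem 3.** *Suppose that model (1) has an intercept. Let $1\le k<n$ and $\rho=\min(k,n-k)/n$. Algorithm 2 runs in polynomial time and treats exactly $k$ users. For all $\beta$ and all $f$ with $Af\in K$, it satisfies*
$$
\Pr\Big\{|\hat\beta-\beta|\le\hat r\le\frac{C}{\rho\delta}\,r_k^*\Big\}\ge1-\delta .
$$
*Before the experiment it outputs $\hat r$ and a list of at most $d$ assignments, from which one is drawn uniformly.*

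> **Algorithm 2: Treatment assignment.**
>
> 1. Set $r=r_0$.
> 2. For $t=d,\dots,1$, compute $\hat m_t$ and find $x_t\in\mathcal X_k$ by Lemma 5. If $\hat m_t(Ax_t)<1/r$, double $r$ and restart this step. Otherwise set $v_t=Ax_t$.
> 3. Find $G$ by step 1 of Algorithm 1. Output $\hat r=640a/\delta$ and the list $(x_t)_{t\in G}$.
> 4. Draw $t$ uniformly from $G$ and send the signals $x_t$. Observe $y$ and finish Algorithm 1.

Step 2 uses a semidefinite relaxation, as in [1]. The algorithm of Alon and Naor [16] takes a matrix $W$ and returns, in polynomial time, signs $z$ with $\mathbb E\|Wz\|_1\ge0.56\max_{z'\in\{\pm1\}^n}\|Wz'\|_1$. Repeating it gives half the maximum, apart from a numerical failure.

**Lemma 5.** *Under the hypotheses of Theorem 3, one can find in polynomial time $x\in\mathcal X_k$ with*
$$
\hat m_t(Ax)\ge\frac\rho2\max_{x'\in\mathcal X_k}\hat m_t(Ax') .
$$

*Proof.* The seminorm $F(x)=\hat m_t(Ax)$ has the form $\|Wx\|_1$, and $F(\mathbf 1)=0$. For $x'\in\mathcal X_k$ we have $F(x')=\frac12F(2x'-\mathbf 1)$. The Alon–Naor algorithm therefore finds signs $z$ with $F(z)\ge\max_{\mathcal X_k}F$.

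Let $\bar z$ be the mean of the entries of $z$. The point
$$
\frac kn\mathbf 1+\frac\rho2(z-\bar z\mathbf 1)
$$
lies in $[0,1]^n$, has coordinate sum $k$, and has value $\frac\rho2F(z)$. We apply pipage rounding [17]. Choose two fractional coordinates and move them in opposite directions until one becomes integral. By convexity, one of the two possible moves does not decrease $F$. After at most $n$ moves the point lies in $\mathcal X_k$. ∎

*Proof of Theorem 3.* Apply (2) to $\mu_t'$, and then Lemmas 4 and 5. At every stage,
$$
\hat m_t(Ax_t)\ge\frac\rho2\cdot\frac14\cdot\frac1{4r_k^*}=\frac{\rho}{32r_k^*}.
$$
Step 2 therefore succeeds whenever $r\ge32r_k^*/\rho$. By (2) and (6), $r_0\le r_k^*$, so the final value of $r$ is at most $64r_k^*/\rho$.

Some $x\in\mathcal X_k$ has $v=Ax\ne0$, because $\mathcal X_k$ spans $\mathbb R^n$. The estimator $v^TAy/\|v\|^2$ shows that $r_k^*\le R/\|v\|$. The number of doublings is thus polynomial.

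The final sequence is $r$-sharp by Lemma 4. Proposition 2 gives the required coverage with $\hat r=640\cdot10^{12}r/\delta\le Cr_k^*/(\rho\delta)$. ∎

## VI. EXAMPLES

### A. The Saturated Linear Model

When $p=n-1$, we have $d=1$. The matrix $A$ is a null vector of $Z^T$, written as a row, and $K$ is an interval bounding the projected error. Sharpness is then proportional to $|Ax|$. Algorithm 2 returns a single assignment that approximately maximizes it, which is the objective of Li and Zhang's first algorithm [1].

### B. Randomization and Nonlinearity Are Both Needed

Let $f=\alpha\mathbf 1+h$, where $\alpha$ is free and $\|h\|_1\le n$.

For a deterministic assignment $x$, the pairs $(\beta,h)=(1,-x)$ and $(-1,x)$ give the same data. The half-length is therefore at least $1$.

Next take any design and an affine estimator $b(x)^Ty+b_0(x)$. On the event $b^Tx\ne1$, its error diverges as $\beta\to\infty$. On the event $b^Tx=1$, we have $\|b\|_1\ge1$. Let the $h_i$ be independent Cauchy variables of scale $c/\log n$, so that $\|h\|_1\le n$ with probability at least $0.99$. Then $b^Th$ is Cauchy with scale at least $c/\log n$, and the half-length is $\Omega(1/\log n)$.

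Finally, assign by fair coins, add independent uniform noise on $[-100,100]$ to each outcome, and take the difference of the two medians. At least $90\%$ of the $h_i$ lie in $[-10,10]$. The average distribution function of the perturbed $h_i$ therefore has its median in $[-50,50]$, and has slope at least $0.9/200$ on $[-90,90]$. Chebyshev's inequality gives error $O(n^{-1/2})$ at any fixed confidence level. Theorem 1 attains this rate from the membership oracle alone.

### C. Learning the Baseline Is Harder

Li and Zhang stress that their method does not fit a predictive model. For general convex sets this distinction has a computational meaning: the analogue of Theorem 2 for the baseline is false. The proof uses a hidden direction, as in lower bounds for approximating the diameter of a convex body [19].

**Proposition 3.** *Let $d$ be large. Suppose an algorithm observes $g+e$, with $g\in K$ and $e\sim N(0,I_d)$, and makes at most $\exp(\sqrt d/2)$ membership queries. For some convex $K$ with $B\subset K\subset d^{1/4}B$, its worst-case mean squared error for $g$ is at least $\sqrt d/5$, although the minimax value is at most $2$.*

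*Proof.* Put $L=d^{1/4}/2$ and $K_\theta=\operatorname{conv}(B\cup\{\pm L\theta\})$, where $\theta$ is a uniformly random unit vector. Projecting the observation onto $\theta$ has risk at most $2$.

Let $g=L\theta$, and run the algorithm with the oracle for $B$. Let $E$ be the event that some query or the output $z$ has $|z^T\theta|>\|z\|/L$. Every point of $K_\theta\setminus B$ has this property. Outside $E$, the run therefore agrees with the run for $K_\theta$, and the squared error is at least $L^2-1$.

If the observation were pure noise, the bound on spherical caps would give $\Pr(E)\le4\exp(\sqrt d/2-2\sqrt d)$. The likelihood ratio of the true joint law to this one has second moment $\exp(L^2)=\exp(\sqrt d/4)$. By Cauchy–Schwarz, $\Pr(E)\to0$ under the true law too. Averaging over $\theta$ proves the claim. ∎

## VII. CONCLUSION

For a common treatment effect and a convex body of baselines, a near-minimax design and estimator can be computed from a membership oracle in polynomial time. The loss is a constant when the confidence level and the treated fraction are fixed.

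The constants are very large and have not been optimized. The results establish tractability, but do not yet give a practical procedure. With Gaussian noise, we proved near-optimality only under independent assignment. Theorem 3 applies to any convex model enlarged to contain the noise, but we have not shown that its design is near-minimax for the Gaussian model itself. That question, and the removal of the factor $1/\rho$, remain open.

## APPENDIX

### A. Proof of Lemma 1

Let $p$ be the joint density, taken upper semicontinuous. Let $\ell(z,\tau)$ be the length of the interval $\{s:p(z,s)\ge e^{-\tau}\}$. This length is concave on the convex set $D$ where the interval is nonempty. Moreover,
$$
\int_De^{-\tau}\,dz\,d\tau=\int\max_sp(z,s)\,dz=m,\qquad\int_D\ell\, e^{-\tau}\,dz\,d\tau=1 .
$$
Under the log-concave probability density $e^{-\tau}1_D/m$, the variable $\ell$ has mean $1/m$. Its survival function is log-concave and equals $1$ at zero. It therefore crosses the exponential survival function with the same mean at most once, and from above. So the second moment of $\ell$ is at most $2/m^2$, that is, $\int_D\ell^2e^{-\tau}\le2/m$.

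Now give $(z,s,\tau)$ the density $e^{-\tau}1\{p(z,s)\ge e^{-\tau}\}$, whose $(z,s)$ marginal is $p$. Under this law, $\mathbb E\ell=\int_D\ell^2e^{-\tau}\le2/m$. Given $(z,\tau)$, the variable $s$ is uniform on an interval of length $\ell$ that contains the conditional mode. Its expected distance from the mode is therefore at most $\mathbb E\ell/2$, which gives $\mathbb E|s-s'|\le2/m$.

Also $M(z)=\mathbb E[1/\ell\mid z]$, so Jensen's inequality gives $\mathbb E[1/M]\le\mathbb E\ell\le2/m$. The entropy bound follows from $h(s\mid z)\ge-\mathbb E\log M\ge-\log m$.

Finally, the total variation distance between a unimodal density and its shift by $b$ is the largest mass of an interval of length $b$. For the conditional density this is at most $bM(z)$, and its ratio to $b$ tends to $M(z)$ as $b\to0$. Averaging over $z$ gives $m_\mu(v)=m$. ∎

### B. Sampling

We use the following form of the sampling theorem in [15]. Let $F$ be a log-concave function on $\mathbb R^N$ with an evaluation oracle. Suppose that $F$ vanishes outside a given ball of radius $e^b$, and that $F\ge e^{-b}\sup F$ on a given ball of radius $e^{-b}$. Then the density proportional to $F$ can be sampled within total variation distance $\eta$ in time polynomial in $N$, $b$ and $1/\eta$. We couple approximate samples with exact ones, and count any disagreement as a numerical failure.

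We never evaluate the integrals (3). Each density that we need is a marginal of an explicit log-concave density on paths, in dimension at most $3d$:

- For $Q$ and for (4), use one path, with a free or a fixed starting point respectively.
- For step 3 of Algorithm 1, use one path starting on the given line.
- For $\mu_t$, use two paths with a common starting point $\omega$.
- For the law of $\omega\sim\mu_t$ given $\omega+\zeta=z$, multiply the last density by $\varphi(z-\omega)$.

Steps in direction $v_i$ are bounded by $2R/\|v_i\|$, which gives the outer ball. For the inner ball, take a neighborhood of a constant path at a suitable interior point of $K$. When the starting point is free, the origin is suitable.

For the other cases we show that the sampled points are not too close to the boundary. Halving the steps in (3) gives $u_t((\omega+g)/2)\ge2^{-d}u_t(\omega)$ for $g\in K$. Squaring and integrating over $g$ gives $\mu_t\le8^d/|K|$. By this bound and Lemma 2, a point drawn from $\mu_t$ or from the law of $\omega_t$ lies outside $(1-\eta)K$ with probability at most $8^dd\eta$. This is negligible for some $\eta$ with $\log(1/\eta)$ polynomial. Every point of $(1-\eta)K$ is the center of a ball of radius $\eta$ in $K$. Likewise, $\zeta$ is at distance at least $\eta$ from the boundary of its cube, except with negligible probability. The line in step 3 passes through $\omega'\in(1-\eta/2)K$, so a suitable point on it is found by minimizing the gauge of $K$ along the line.

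It remains to bound the sample sizes. Each $s_t$ is log-concave with $\mathbb E|s_t|\le2da$, so $\mathbb Es_t^2\le Cd^2a^2$. The accuracies required in steps 1 and 2 are at least $ca/d$. Polynomially many samples therefore suffice, by Chebyshev's inequality averaged over $\omega$. For the loop in step 2 and the median in step 3, $O(\log(1/\delta))$ draws suffice.

### C. Proof of Lemma 4

Put $\tilde\mu=\mu_t*\varphi$. Then $m_{\mu_t'}=2m_{\tilde\mu}$ and $m_{\tilde\mu}\le m_{\mu_t}$. Since $\tilde\mu$ is supported in $2RB$, we also have $m_{\tilde\mu}(v)\ge\|v\|/(4R)$.

The score of $\tilde\mu$ at $\omega+\zeta$ is $S=\mathbb E[\nabla\log\varphi(\zeta)\mid\omega+\zeta]$. It satisfies $m_{\tilde\mu}(v)=\frac12\mathbb E|S^Tv|$ and $\mathbb E\|S\|^2\le\pi^2d^2$. For independent copies $S_1,\dots,S_N$, symmetrization and contraction give
$$
\mathbb E\sup_{\|v\|\le1}\Big|\frac1{2N}\sum_i|S_i^Tv|-m_{\tilde\mu}(v)\Big|\le\frac{Cd}{\sqrt N}.
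$$
Replace each $S_i$ by the average $\hat S_i$ of $\nabla\log\varphi(\zeta)$ over $N$ conditional samples. Since $\mathbb E\|\hat S_i-S_i\|^2\le\pi^2d^2/N$, the same bound holds with a larger $C$.

For a polynomial $N$, the empirical seminorm thus lies between $\frac23m_{\tilde\mu}$ and $\frac43m_{\tilde\mu}$, apart from a numerical failure. Taking $\xi_i=3\hat S_i/(8N)$ gives $\frac12m_{\tilde\mu}\le\hat m_t\le m_{\tilde\mu}$. ∎

### D. Proof of Theorem 2

Rescale so that $\sigma=1$, and change coordinates linearly so that $AA^T=I$. Then $e=A\epsilon$ is standard Gaussian, and $0\in K$ still holds. Let $\tau\le1/4$ be the variance of each $x_i$. Since $A\mathbf 1=0$, the vector $v=Ax$ has mean zero and covariance $\tau I$.

*The enlarged body.* Put $b_*=\inf_z\mathbb E\operatorname{dist}(z+e,K)$. With failure probability at most $\delta/4$, we can compute $z_0$ and $b_1$ such that
$$
\mathbb E\operatorname{dist}(z_0+e,K)\le b_1\le b_*+1 .
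$$
Indeed, the objective is convex and 1-Lipschitz, and is minimized within distance $\sqrt d$ of $K$. Gaussian concentration and a net show that a polynomial sample average approximates it uniformly there. The ellipsoid method minimizes that average.

Set $b=b_1+\sqrt{2\log(4/\delta)}$ and $K'=2K-z_0+bB$. By Gaussian concentration, $Af+e\in K'$ with probability at least $1-\delta/4$, and this event is independent of $x$. Membership in $K'$ reduces to computing a distance to $K$, which can be done to any required accuracy [13]. Run the algorithm of Theorem 1 on $K'$ with $\delta/2$ in place of $\delta$. It remains to verify (7) for $K'$, with $\bar r=Cr^\sigma$ and right side $\delta/32$.

Let $\mu$ be log-concave on $K'$. Let $\omega$ be the sum of $e$ and three independent draws from $\mu$. Let $S$ be its score, $J=\mathbb ESS^T\preceq I$ its Fisher information matrix, and $\lambda=\operatorname{tr}J$.

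Bobkov, Chistyakov and Götze [18] prove that a sum of three independent real variables, whose densities have total variations $V_1,V_2,V_3$, has Fisher information at most $\frac12(V_1V_2+V_1V_3+V_2V_3)$. Apply this conditionally on $e$ and on the three lines in direction $v$ that contain the draws. The $V_i$ are then independent with mean $2m_\mu(v)$. Convexity of Fisher information gives
$$
v^TJv\le6\,m_\mu(v)^2. \tag{9}
$$
We will show that $\lambda$ must be large.

*The radius $b$ is controlled by $\lambda$.* Let $K''=7K-4z_0$. Then $\operatorname{dist}(\omega,K'')\le3b+\operatorname{dist}(z_0+e,K)$. The last term has variance at most $1$, so the root mean square of $\operatorname{dist}(\omega,K'')$ is at most $4b$.

Let $F$ be the distance to $10K-4z_0\supset K''$, and let $e'$ be a further independent standard Gaussian. Fisher information decreases under convolution, so integration by parts gives $\frac{d}{dt}\mathbb EF(\omega+\sqrt t\,e')\le\frac12\sqrt\lambda$. Hence
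$$
10b_*\le\mathbb EF(\omega+10e')\le4b+50\sqrt\lambda .
$$
By the definition of $b$, this implies
$$
b\le C\big(\sqrt\lambda+\sqrt{\log(4/\delta)}\big). \tag{10}
$$

*A prior for the Gaussian model.* Let $\Pi$ be the Euclidean projection onto $K''$, and put $H=I-\nabla\Pi(\omega)$. Almost surely $H$ is symmetric with $0\preceq H\preceq I$. Integration by parts gives
$$
\mathbb E\operatorname{tr}H=-\mathbb E\,S^T(\omega-\Pi\omega)\le4b\sqrt\lambda .
$$
Let $\chi$ be the law of $W=\Pi\omega+7e'$, and let $\psi$ be smooth and compactly supported with $|\psi|\le1$. Write $v=(I-H)v+Hv$. Integrating by parts in $\omega$ for the first term and in $e'$ for the second gives
$$
\mathbb E\,v^T\nabla\psi(W)=-\mathbb E[\psi(W)\,v^TS]+\tfrac17\,\mathbb E[\psi(W)(Hv)^Te'] .
$$
Taking the supremum over $\psi$, we get $2m_\chi(v)\le\sqrt{v^TJv}+\mathbb E\|Hv\|$. Averaging over $v=Ax$ then gives
$$
2\,\mathbb E_xm_\chi(Ax)\le\sqrt{\tau\lambda}+\big(4\tau b\sqrt\lambda\big)^{1/2}.
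$$

The vector $(W+4z_0)/7$ is a random point of $K$ plus independent standard Gaussian noise. The proof of Proposition 1 therefore applies to it in model (8), and gives $\frac12\le14\,r^\sigma\,\mathbb E_xm_\chi(Ax)$. Combining this with (10), we obtain
$$
1/r^\sigma\le C\big(\sqrt{\tau\lambda}+\sqrt{\log(4/\delta)}\big).
$$
If the constant in the hypothesis $r^\sigma\le c\sqrt\delta$ is small enough, it follows that
$$
\tau\lambda\ge(Cr^\sigma)^{-2}\ge128/\delta .
$$

*Most assignments are sharp.* The quadratic form $v^TJv$ has mean $\tau\lambda$. Since the $x_i$ are independent Bernoulli variables, its variance is at most $\tau\operatorname{tr}J^2\le\tau\lambda$. By Chebyshev's inequality, it is below $\tau\lambda/2$ with probability at most $4/(\tau\lambda)\le\delta/32$. Outside that event, (9) gives
$$
m_\mu(Ax)\ge\sqrt{\tau\lambda/12}\ge1/(Cr^\sigma).
$$
This verifies (7) and completes the proof. ∎
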